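# Exact Basins of Attraction for Semiparametric Mean Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Semiparametric estimates of the central mean subspace are computed by iterations whose theory presupposes a consistent initial value. We determine which initial values work, at the population level and with a constant working weight. For normal covariates, the least squares form of the Newton–Raphson iteration is a rational map that does not involve the link function, and this property characterizes normality. With one index, the basin of attraction is exactly an ellipsoid. With several indices, the radius of convergence is exactly half of a canonical angle. For normal scale mixtures with a hyperbolically completely monotone mixing density, the same ellipsoid is exactly the set of initial values that work for every single-index link. The divergence outside these regions is caused by the identifiability constraint. Under an orthogonality constraint, one least squares step recovers the whole subspace for normal covariates. For these mixtures, a first order algorithm converges linearly from almost every initial value.

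**Key words and phrases:** basin of attraction, central mean subspace, normal scale mixture, Rayleigh quotient iteration.

## 1. Introduction

Let $Y$ be a response and $x=(X_1,\ldots,X_p)^{\mathrm T}$ a vector of covariates. Mean dimension reduction (Cook and Li, 2002) is based on the model
$$E(Y\mid x)=f(\beta^{\mathrm T}x),\tag{1.1}$$
where $\beta\in\mathbb R^{p\times d}$, $1\le d<p$, and the link $f$ is unknown. The target is the central mean subspace, $\operatorname{span}(\beta)$.

Ma and Zhu (2014) derived locally efficient estimating equations for this model. Zhu, Xu and Zhu (2025) wrote the associated Newton–Raphson iteration as a sequence of linear regressions, and built distributed algorithms on it. Their theory for the dense algorithm assumes a root-$n$ consistent initial value, where $n$ is the sample size of one machine. A single machine may supply only a rough guess. We therefore ask how inaccurate the initial value can be, and whether this can be answered without knowing the link.

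Related convergence results fall into three groups. The first concerns semiparametric algorithms. These results either require a consistent initial value (Xia, 2007; Zhu, Xu and Zhu, 2025) or guarantee convergence to a stationary point (Pautrel and Portier, 2026). The second treats a known link. Das, Chatterjee and Batra (2026) give a sufficient, link-dependent radius for normal covariates, while Bruna, Pillaud-Vivien and Zweig (2023) and Young (2026) analyze stochastic gradient descent with one index and non-normal covariates. The third allows an unknown link and a random start. Closest to our work, Bietti, Bruna and Pillaud-Vivien (2023) prove global convergence of a continuous-time population gradient flow for normal covariates. To our knowledge, no exact basin has been found for a semiparametric iteration in (1.1), and their global theorem has not been extended to non-normal covariates.

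We obtain three main results. First, for normal covariates, the link cancels from the iteration at every point where it is defined. This yields the exact basin for $d=1$ and the exact radius of convergence for every $d$. Second, we prove an inequality for the estimating function that holds for an infinite-dimensional class of heavy-tailed covariates, including the Student, Laplace and symmetric generalized hyperbolic families. It extends the single-index basin to that class. Third, we show that changing the constraint removes the need for a good initial value. In particular, we prove global convergence of the population version of the third algorithm of Zhu, Xu and Zhu (2025), for which they state no convergence theorem.

Section 2 reviews the iteration. Sections 3 and 4 treat normal and heavy-tailed covariates, and Section 5 treats orthogonality constraints. Section 6 gives an illustration and Section 7 concludes. The proofs are in the Supplementary Material that follows.

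## 2. A brief review of the least squares iteration

### 2.1 Notation

The covariates have mean zero and covariance $\Sigma>0$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\langle A,B\rangle=\operatorname{tr}(A^{\mathrm T}B)$, and $|a|_\Sigma=(a^{\mathrm T}\Sigma a)^{1/2}$. Angles are measured in the $\Sigma$ inner product, so their cosines are correlations. Let $\theta(\alpha)$ be the largest principal angle between $\operatorname{span}(\alpha)$ and $\operatorname{span}(\beta)$.

Let $\mathcal A$ be the set of $p\times d$ matrices whose upper $d\times d$ block is the identity. Let $\mathcal V\subset\mathbb R^p$ consist of the vectors whose first $d$ entries vanish. When $\alpha^{\mathrm T}\Sigma\beta$ is invertible, define
$$R=(\alpha^{\mathrm T}\Sigma\beta)^{-1}\alpha^{\mathrm T}\Sigma\alpha,\qquad B=\beta R-\alpha .$$
Then $\alpha^{\mathrm T}\Sigma B=0$, and $\alpha+B$ spans the central mean subspace.

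### 2.2 The iteration

For a current value $\alpha$, put $u=\alpha^{\mathrm T}x$, $m(u)=E(Y\mid u)$ and $\tilde x=x-E(x\mid u)$. We use the working weight $w^*(x)=1$ throughout. The mean of the estimating function of Ma and Zhu (2014) is
$$S(\alpha)=E\big[\{Y-m(u)\}\,\tilde x\,\nabla m(u)^{\mathrm T}\big].$$
Suppose $\alpha,\beta\in\mathcal A$. Iteration (2.4) of Zhu, Xu and Zhu (2025) is $\alpha^{(k+1)}=\Phi(\alpha^{(k)})$, where $\Phi(\alpha)=\alpha+\Delta$ and $\Delta$ minimizes
$$E\{Y-m(u)-\tilde x^{\mathrm T}\Delta\,\nabla m(u)\}^2\tag{2.1}$$
among matrices with zero upper block. We call $\Phi(\alpha)$ undefined if the minimizer is not unique. We assume the following.

(A1) *(The Link)* $E(Y^2)<\infty$, and $f$ has bounded and continuous first and second derivatives. No nonzero $a\in\mathbb R^d$ satisfies $a^{\mathrm T}\nabla f\equiv0$.

The last requirement says that $d$ is the true structural dimension.

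## 3. The iteration with normal covariates

### 3.1 A closed form

(A2) *(The Covariates)* $x\sim N(0,\Sigma)$.

**Theorem 1.**

1. *Under (A1) and (A2), $\Phi(\alpha)$ is defined if and only if $\alpha^{\mathrm T}\Sigma\beta$ is invertible. It then equals*
$$\Phi_0(\alpha)=\alpha+(\beta-\alpha)(\alpha^{\mathrm T}\Sigma\beta)^{-1}\alpha^{\mathrm T}\Sigma\alpha .\tag{3.1}$$
2. *Conversely, let $d=1$, and let $x$ have a positive $C^1$ density $p_x$ with $E|x|^4+E|\nabla\log p_x(x)|^4<\infty$. Suppose that, for all $\alpha,\beta\in\mathcal A$, the value $\Phi(\alpha)$ is the same for all links in (A1) for which it is defined. Then $x$ is normal.*

Under (A2), our proofs also allow the derivatives of $f$ to grow exponentially.

The map (3.1) is an eigenvector algorithm. Let $\Pi$ be the oblique projection onto $\operatorname{span}(\beta)$ along $\mathcal V$. Its matrix Rayleigh quotient at $\alpha$ is $R^{-1}$, and
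$$\Pi\,\Phi_0(\alpha)-\Phi_0(\alpha)R^{-1}=\alpha(I-R^{-1}).$$
When $I-R^{-1}$ is invertible, this is the Grassmann–Rayleigh quotient step of Absil et al. (2002), applied to $\Pi$.

### 3.2 The basin of attraction

For $d=1$, let $r(\alpha)=|\alpha-\beta|_\Sigma/|\beta|_\Sigma$. For general $d$, let $\vartheta\in(0,\pi/2]$ be the smallest angle between $\operatorname{span}(\beta)$ and $\mathcal V$. Thus $\cos\vartheta$ is the first canonical correlation between $\beta^{\mathrm T}x$ and $(X_{d+1},\ldots,X_p)$.

**Theorem 2.** *Assume (A1) and (A2).*

1. *Let $d=1$ and $r_k=r(\alpha^{(k)})$. If $r_0<1$, then $r_k\le r_0^{2^k}$. If $r_0=1$, the iterates alternate between $\alpha^{(0)}$ and $2\beta-\alpha^{(0)}$. If $r_0>1$, then $r_k\ge r_0^{2^k}$ for as long as the iteration is defined.*
2. *Let $d\ge1$ and $\theta_0=\theta(\alpha^{(0)})<\vartheta/2$. Then all iterates are defined, they converge to $\beta$, and*
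$$\sin\theta(\alpha^{(k)})\le\left\{\frac{\sin\theta_0}{\sin(\vartheta-\theta_0)}\right\}^{2^k}.$$
*For every $\beta$ and $\Sigma$, some initial value with $\theta_0=\vartheta/2$ lies on a cycle of period two.*

To interpret the first part, let $a$ and $b$ be $\alpha^{(0)}$ and $\beta$ rescaled to unit $\Sigma$ norm, with $\rho=a^{\mathrm T}\Sigma b>0$. The iteration converges if and only if
$$a_1/b_1>1/(2\rho).\tag{3.2}$$
The initial value must therefore give $X_1$ the right sign and more than half of its coefficient. If $X_1$ is a weak predictor, this can fail even when $\rho$ is close to one.

Both conclusions transfer to sample algorithms whose estimates of the score and Hessian are locally uniformly consistent. Indeed, by continuity and induction, each sample iterate then converges in probability to its population counterpart, provided the latter is defined. For such algorithms, more data do not repair a start outside the ellipsoid.

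## 4. The iteration with heavy-tailed covariates

### 4.1 An inequality for the estimating function

For non-normal covariates, the step depends on the link. We control it under the following condition.

(A2′) *(The Covariates)* $x=T^{1/2}\Sigma^{1/2}z$, where $z\sim N(0,I)$ is independent of $T>0$. We have $E(T)=1$, $E(T^2)<\infty$ and, if $d=1$, $E(T^{-4/5})<\infty$. The density $p_T$ is positive and $C^1$ on $(0,\infty)$, and
$$\frac{t\,p_T'(t)}{p_T(t)}=a_0+\frac{b_0}{t}+\int_{[0,\infty)}\Big(\frac1{1+\omega}-\frac t{1+\omega t}\Big)\nu(d\omega),\tag{4.1}$$
where $a_0\in\mathbb R$, $b_0\ge0$, and $\nu$ is a nonnegative measure with $\int(1+\omega)^{-2}\nu(d\omega)<\infty$.

Equation (4.1) is the differentiated canonical form of the hyperbolically completely monotone densities of Bondesson (1992). We use only (4.1) itself. The choice $\nu=0$ gives the Student laws with more than four degrees of freedom. A point mass at zero gives the Laplace and symmetric generalized hyperbolic laws. A multiple of Lebesgue measure gives lognormal $T$.

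**Theorem 3.** *Assume (A1) and (A2′), with $\Sigma=I$. If $\alpha$ is orthonormal and $\alpha^{\mathrm T}\beta$ is invertible, then*
$$\langle B,S(\alpha)\rangle\ \ge\ E\left\{\frac{|\operatorname{cov}(x,Y\mid u)|^2}{E(T\mid u)}\right\}.\tag{4.2}$$
*The right side is positive unless $\operatorname{span}(\alpha)=\operatorname{span}(\beta)$. Under (A2), equality holds with $T=1$.*

Thus $S(\alpha)$ makes an acute angle with the exact correction $B$, for every link and every $d$. By affine equivariance, for any $\Sigma$, every root of $S$ with $\alpha^{\mathrm T}\Sigma\beta$ invertible spans the central mean subspace.

The proof extends $m$ to one extra variable and writes $\langle B,S(\alpha)\rangle$ as an energy over the region above a paraboloid. For Student covariates, the extension is that of Caffarelli and Silvestre (2007), after a change of variables.

### 4.2 The basin common to all links

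**Theorem 4.** *Let $d=1$, and assume (A1) and (A2′). If $\alpha^{\mathrm T}\Sigma\beta\ne0$, then*
$$\Phi(\alpha)=(1-\kappa)\alpha+\kappa\,\Phi_0(\alpha)\quad\text{for some }\kappa=\kappa(\alpha,f)\in(0,1].$$
*The iteration converges to $\beta$ for every link in (A1) if and only if $r(\alpha^{(0)})<1$.*

These heavy tails can shorten the normal step, but cannot reverse or lengthen it. The next result shows that some restriction on the mixing law is needed, and that the case $d\ge2$ is different.

**Proposition 1.** *Let $x=T^{1/2}z$ with $E(T)=1$.*

1. *If $d=1$ and $T$ takes exactly two values, there are a link in (A1) and $\alpha,\beta\in\mathcal A$ such that $0<r(\alpha)<1$ and $S(\alpha)=0$.*
2. *Let $d\ge2$, and let $x$ be Student with more than four degrees of freedom. If $\alpha^{\mathrm T}\beta$ is invertible and $\alpha\ne\beta$, some nondegenerate quadratic link leaves $\Phi(\alpha)$ undefined.*

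## 5. The iterations under orthogonality constraints

We now standardize the covariates, so that $\Sigma=I$, and take $\alpha$ and $\beta$ orthonormal. We consider two iterations.

The *recentered iteration* minimizes (2.1) subject to $\alpha^{\mathrm T}\Delta=0$, and then orthonormalizes $\alpha+\Delta$. Its distributed version has the same order of communication cost as that of $\Phi$.

The *Cayley iteration* is the population version of the third algorithm of Zhu, Xu and Zhu (2025), which follows Wen and Yin (2013):
$$\alpha\mapsto(I+\tau W/2)^{-1}(I-\tau W/2)\alpha,\qquad W=\alpha S(\alpha)^{\mathrm T}-S(\alpha)\alpha^{\mathrm T}.$$

Let $q(\alpha)=|\det(\alpha^{\mathrm T}\beta)|$, which equals one exactly when the two spans agree. Zhang and Balzano (2016) use this determinant to measure progress in subspace tracking. Put $\Gamma(\alpha)=E\{T\,\nabla m(u)\nabla m(u)^{\mathrm T}\}$.

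**Theorem 5.** *Assume (A1), and let $q_0=q(\alpha^{(0)})>0$.*

1. *Under (A2), the recentered iteration gives $\operatorname{span}(\alpha^{(1)})=\operatorname{span}(\beta)$.*
2. *Under (A2′) with $d=1$, the recentered iteration decreases $\theta(\alpha^{(k)})$ to zero geometrically.*
3. *Under (A2) or (A2′), with any $d$, run the Cayley iteration with step sizes satisfying $\inf_k\tau_k>0$ and $\tau_k\|\Gamma(\alpha^{(k)})\|\le q_0^2/2$. Then $q(\alpha^{(k)})$ is nondecreasing and, for some $c\in(0,1)$,*
$$-\log q(\alpha^{(k)})\le(1-c)^k(-\log q_0).$$
*Every sufficiently small constant step size is admissible.*

A uniformly random initial value has $q_0>0$ with probability one. The first part may be compared with the consistency of ordinary least squares under link violation (Li and Duan, 1989). That regression finds at most one direction, and finds none for an even link. Regression (2.1) finds all $d$ directions for every link.

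## 6. A numerical illustration

Example 1 of Zhu, Xu and Zhu (2025) has normal covariates, $\Sigma=(0.5^{|i-j|})$ and $\beta=(1,1,-1,1,0,\ldots,0)^{\mathrm T}$. Here $\sin^2\vartheta=3/13$, so the radius of convergence is $14.4$ degrees. On the line $\alpha=(1,c,-c,c,0,\ldots,0)^{\mathrm T}$, the map (3.1) is
$$c\mapsto c+(1-c)\frac{8+6c+12c^2}{11+15c}.$$
It converges to $c=1$ exactly when $|c-1|<(13/6)^{1/2}$.

Table 1: Population iterates from two initial values.

| $c^{(0)}$ | Correlation with $\beta^{\mathrm T}x$ | $r_0$ | $c^{(1)}$ | $c^{(2)}$ | $c^{(3)}$ |
|---|---|---|---|---|---|
| 0 | 0.763 | 0.679 | 0.727 | 0.960 | 0.999 |
| 3 | 0.949 | 1.359 | −1.786 | −8.059 | −68.99 |

The better correlated initial value diverges. The recentered iteration is exact after one step from either.

## 7. Conclusion

For normal covariates, the behavior of the semiparametric iteration is determined by the identifiability constraint and not by the link. For one index, the resulting basin persists over a large heavy-tailed class. These findings favor imposing $\alpha^{\mathrm T}\Sigma\Delta=0$ during the computation, and normalizing the upper block only at the end.

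Our results concern population iterations with a constant weight. We have not established uniform consistency of the kernel estimates for these unbounded designs. For $d\ge2$ and normal covariates, we have found the largest ball around $\beta$ inside the basin, but not the whole basin. Nonconstant weights and penalized iterations remain open.

## Supplementary Material

### S1. The normal equations, and proofs of Theorems 1(1) and 5(1)

Since $\alpha^{\mathrm T}\tilde x=0$, the loss (2.1) is unchanged when $\Delta$ is replaced by $\Delta+\alpha A$. Each such class has exactly one member with $\alpha^{\mathrm T}\Sigma\Delta=0$ and, for $\alpha\in\mathcal A$, exactly one with zero upper block. For the class of $B$, the latter is
$$B-\alpha(R-I)=(\beta-\alpha)R.\tag{S.1}$$
The minimizing classes and $B$ are equivariant under linear changes of $x$ and changes of basis. To find them, we may therefore take $\Sigma=I$ and $\alpha,\beta$ orthonormal.

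Let $x=T^{1/2}z$, with $T=1$ under (A2), and let $\alpha^{\mathrm T}\beta$ be invertible. Then $E(Y\mid x)=F(u+B^{\mathrm T}x)$, where $F(y)=f(\beta^{\mathrm T}\alpha y)$. Define
$$v=E(T\mid u),\qquad g=E\{T\nabla F(u+B^{\mathrm T}x)\mid u\}/v,\qquad G=E(v\,gg^{\mathrm T}),\qquad Q=B^{\mathrm T}B.$$
Given $(u,T)$, the vector $\tilde x$ is $N\{0,T(I-\alpha\alpha^{\mathrm T})\}$. Stein's identity gives $\operatorname{cov}(x,Y\mid u)=vBg$. Hence the right side of (4.2) is $\operatorname{tr}(QG)$, and the normal equations for $\Delta$ with $\alpha^{\mathrm T}\Delta=0$ are
$$\Delta\Gamma=S,\qquad S=B\,E(v\,g\,\nabla m^{\mathrm T}).\tag{S.2}$$

**Lemma 1.** *For each $q_0>0$, the smallest eigenvalue of $G$ is bounded away from zero on $\{q(\alpha)\ge q_0\}$.*

*Proof.* By dominated convergence, $G$ is continuous in $\alpha$, so it suffices to show that $G>0$. Suppose $a^{\mathrm T}Ga=0$, and put $\varphi=(\beta^{\mathrm T}\alpha a)^{\mathrm T}\nabla f$. Then $E\{T\varphi(\beta^{\mathrm T}x)\mid u\}=0$. After rotating the bases, we may assume that $\alpha^{\mathrm T}\beta=\operatorname{diag}(\rho_1,\ldots,\rho_d)$ with all $\rho_j>0$. Let $\varphi_k(t)$, $k\in\mathbb N_0^d$, be the orthonormal Hermite coefficients of $\varphi(t^{1/2}\,\cdot)$. Mehler's formula gives
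$$0=E\{T\varphi(\beta^{\mathrm T}x)\varphi(\alpha^{\mathrm T}x)\}=E\Big\{T\sum_k\rho_1^{k_1}\cdots\rho_d^{k_d}\,\varphi_k(T)^2\Big\}.$$
Thus $\varphi\equiv0$, and (A1) forces $a=0$. ∎

Under (A2), we have $g=\nabla m$. Hence $\Gamma=G>0$, $S=BG$ and $\Delta=B$. This proves Theorem 5(1), equality in (4.2) and, by (S.1), formula (3.1). If $\alpha^{\mathrm T}\beta$ is singular, then $m$ depends on $u$ only through $\beta^{\mathrm T}\alpha u$. In that case $\Gamma$ is singular and $\Phi(\alpha)$ is undefined. ∎

### S2. Proof of Theorem 1(2)

Fix $\alpha\in\mathcal A$, and use the coordinates $u$ and $y=(X_2,\ldots,X_p)^{\mathrm T}$. Put $\tilde y=y-E(y\mid u)$, $\Sigma_u=\operatorname{var}(y\mid u)>0$ and $\ell=\partial_u\log p_x$. Fix $e\ne0$, put $\xi=e^{\mathrm T}y$, and choose $\beta$ so that $\beta^{\mathrm T}x=u+\epsilon\xi$. For a bounded link in (A1), $m$ is locally absolutely continuous, with
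$$m'(u)=E\{f'(u+\epsilon\xi)\mid u\}+\operatorname{cov}\{f(u+\epsilon\xi),\ell\mid u\}.$$
The lower block $\delta_\epsilon$ of the step satisfies
$$E(m'^2\Sigma_u)\,\delta_\epsilon=E\{m'\,\tilde y\,f(u+\epsilon\xi)\}.\tag{S.3}$$
For $f=\sin$, dominated convergence shows that the step is defined for small $\epsilon$, and that $\delta_\epsilon/\epsilon\to e$. By hypothesis, this $\delta_\epsilon$ satisfies (S.3) for every bounded link. Indeed, the step is undefined only if $m'=0$ almost surely, and then (S.3) is trivial.

Take $0\ne\chi\in C_c^\infty(\mathbb R)$ and $\omega\ne0$. Apply (S.3) to the real and imaginary parts of $f(s)=\chi(s)\exp(i\omega s/\epsilon)$. The complex regression function $m$ satisfies
$$\epsilon\exp(-i\omega u/\epsilon)\,m'(u)\to i\omega\chi(u)\phi_u(\omega),$$
where $\phi_u$ is the conditional characteristic function of $\xi$. The left side is dominated by a multiple of $1+E(|\ell|\mid u)$, which has four moments. Add the two equations, multiply by $\epsilon e^{\mathrm T}$, and let $\epsilon\to0$. This gives
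$$\omega^2E\{\chi^2(u)\,|\phi_u(\omega)|^2\,e^{\mathrm T}\Sigma_ue\}=-\frac\omega2E\{\chi^2(u)\,\partial_\omega|\phi_u(\omega)|^2\}.$$
Since $\chi$ is arbitrary, the integrands agree for almost every $u$, first for rational $\omega$ and then for all $\omega$. Therefore $|\phi_u(\omega)|^2=\exp(-\omega^2e^{\mathrm T}\Sigma_ue)$.

Cramér's (1936) theorem states that two independent variables with a normal sum are both normal. Applied to $\xi$ and the negative of a conditionally independent copy, it shows that $\xi$ is normal given $u$. Taking a countable dense set of vectors $e$, we see that $y$ is normal given $u$.

Hence $\log p_x$ is quadratic on almost every hyperplane $\{\alpha^{\mathrm T}x=u\}$, for every $\alpha\in\mathcal A$. The lines in these hyperplanes are dense among all lines. By continuity, the third differences of $\log p_x$ vanish along every line. Its mollifications thus have vanishing third derivatives, so $\log p_x$ is a polynomial of degree at most two. ∎

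### S3. Proof of Theorem 2

*Part 1.* Write $\alpha=\beta+te$, where $e\in\mathcal V$ and $|e|_\Sigma=|\beta|_\Sigma$. Then $|t|=r(\alpha)$. Put $b=e^{\mathrm T}\Sigma\beta/|\beta|_\Sigma^2$. Since $\beta\notin\mathcal V$, we have $|b|<1$. Formula (3.1) gives $\Phi_0(\alpha)=\beta+t^+e$, where
$$t^+=-t^2\,\frac{t+b}{1+bt}.$$
All three assertions follow from this formula and the identity $(1+bt)^2-(t+b)^2=(1-t^2)(1-b^2)$.

*Part 2.* Choose a block lower triangular $L$ with $L^{\mathrm T}L=\Sigma$, and let $L_{11}$ be its upper left block. The map $\alpha\mapsto L\alpha L_{11}^{-1}$ preserves $\mathcal A$ and the form of (3.1), and $L\mathcal V=\mathcal V$. We may thus take $\Sigma=I$.

Let $X$ and $C$ be the lower blocks of $\alpha$ and $\beta$, and put $D=X-C$. Then (3.1) reads
$$D^+=-DKD,\qquad K=(I+X^{\mathrm T}C)^{-1}X^{\mathrm T}=X^{\mathrm T}(I+CX^{\mathrm T})^{-1}.$$
Define $A_1=(I+C^{\mathrm T}C)^{1/2}$, $A_2=(I+CC^{\mathrm T})^{1/2}$ and
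$$\varrho(D)=\max\{\|DA_1^{-1}\|,\ \|A_2^{-1}D\|\}.$$
Decomposing $\alpha$ along $\operatorname{span}(\beta)$ and its orthogonal complement gives
$$I+X^{\mathrm T}X=(I+X^{\mathrm T}C)A_1^{-2}(I+C^{\mathrm T}X)+D^{\mathrm T}A_2^{-2}D.$$
Suppose $\varrho(D)<1$. The last term is then less than $I$, so the first term on the right exceeds $X^{\mathrm T}X$. Hence $I+X^{\mathrm T}C$ is invertible and $\|A_1K\|<1$. The same identity for $(X^{\mathrm T},C^{\mathrm T})$ gives $\|KA_2\|<1$. Now
$$D^+A_1^{-1}=-(DA_1^{-1})(A_1K)(DA_1^{-1}),\qquad A_2^{-1}D^+=-(A_2^{-1}D)(KA_2)(A_2^{-1}D).$$
Therefore $\varrho(D^+)\le\varrho(D)^2$.

Let $\theta=\theta(\alpha)$. For $a\in\mathbb R^d$, the distances from $\alpha a$ to $\operatorname{span}(\beta)$ and to $\mathcal V$ are $|A_2^{-1}Da|$ and $|a|$. Since $|\alpha a|\ge|a|$, we have $\sin\theta\le\varrho(D)$. If $\theta<\vartheta$, the triangle inequality for angles gives
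$$|A_2^{-1}Da|\le|\alpha a|\sin\theta,\qquad |a|\ge|\alpha a|\sin(\vartheta-\theta).$$
Passing to $(X^{\mathrm T},C^{\mathrm T})$ amounts to taking orthogonal complements, and preserves both $\theta$ and $\cot\vartheta=\|C\|$. Hence $\varrho(D)\le\sin\theta/\sin(\vartheta-\theta)$. This proves the convergence and the bound.

For sharpness, put $c=\|C\|$, and choose unit vectors with $Ca=cb$ and $C^{\mathrm T}b=ca$. Let $D=t\,ba^{\mathrm T}$, where $t=\pm(1+c^2)^{1/2}$. The symmetric matrix $I+X^{\mathrm T}C$ has eigenvalue $t(t+c)\ne0$ on $a$, and is at least $I$ on $a^\perp$. Thus $Kb=a/t$ and $D^+=-D$.

For $t>0$, we have $c+t=\cot(\vartheta/2)$. The vectors $\alpha a$ and $\beta a$ therefore make the angle $\vartheta/2$. On $a^\perp$, the maps $\alpha$ and $\beta$ agree, with values orthogonal to both vectors. Hence $\theta(\alpha)=\vartheta/2$. ∎

### S4. Proof of Theorem 3

We use the notation of S1. By Lemma 1, it remains to prove that $\langle B,S\rangle\ge\operatorname{tr}(QG)$. Below, $C$ denotes constants that are uniform on $\{q(\alpha)\ge q_0\}$. For $s>0$, define
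$$\mu_s(t)=(2\pi t)^{-d/2}e^{-s/t}p_T(t),\qquad\gamma(s)=\int\mu_s\,dt,\qquad\bar\gamma(s)=\int t\mu_s\,dt=\int_s^\infty\gamma .$$
Let $E_s$ and $\operatorname{cov}_s$ refer to the density $\mu_s/\gamma(s)$, and put $v(s)=E_s(t)=\bar\gamma/\gamma$. At $s=s_u=|u|^2/2$, the value $\gamma(s)$ is the density of $u$, and $\mu_s/\gamma(s)$ is the conditional density of $T$. Note that $\partial_sE_s(\varphi)=-\operatorname{cov}_s(\varphi,1/t)$.

*Step 1: an identity for the mixing law.* For $\varphi\in C^1(0,\infty)$ with a bounded derivative,
$$E_s\{t\varphi'(t)\}=-(s+b_0)\operatorname{cov}_s(\varphi,1/t)+\int\operatorname{cov}_s\Big(\varphi,\frac t{1+\omega t}\Big)\nu(d\omega).\tag{S.4}$$
To see this, integrate the derivative of $t\{\varphi-E_s(\varphi)\}\mu_s$ and use (4.1). The integrand in (4.1) is bounded in absolute value by $(t+1/t)(1+\omega)^{-2}$. The derivative is therefore integrable, and Fubini's theorem applies. The boundary limits exist, and they vanish because $\{\varphi-E_s(\varphi)\}\mu_s$ is integrable.

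For monotone $\psi$, writing the covariance with two independent copies of $t$ gives
$$|\operatorname{cov}_s(\varphi,\psi)|\le\sup|\varphi'|\;|\operatorname{cov}_s(t,\psi)|.\tag{S.5}$$
When $\varphi(t)=t$, all terms on the right of (S.4) are nonnegative. Consequently,
$$0\le sv'(s)\le v(s),\qquad\int\Big|\operatorname{cov}_s\Big(\varphi,\frac t{1+\omega t}\Big)\Big|\nu(d\omega)\le v(s)\sup|\varphi'|.\tag{S.6}$$

*Step 2: integrability.* Polar coordinates and (S.6) give
$$\int_0^\infty s^{d/2}(\gamma+\bar\gamma v')\,ds\le C\{E|u|^2+E(T^2)\}<\infty.\tag{S.7}$$
We also claim that
$$E\{v(s_u)|u|^2v'(s_u)^2\}=C\int_0^\infty s^{d/2}\bar\gamma\,v'^2\,ds<\infty.\tag{S.8}$$
By (S.6), $v(s)/s$ is nonincreasing. For $s\ge1$, this gives $sv'^2\le v(1)v$, so this range contributes at most $CE(T^2)$.

For $s\le1$ and $d\ge2$, the function $s^{d/2-1}\bar\gamma$ is bounded, and $sv'^2\le v(1)v'$ is integrable. For $s\le1$ and $d=1$, the function $\bar\gamma$ is bounded, and
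$$v'\le v|\gamma'|/\gamma\le Cs^{-7/10}E(T^{-4/5}).$$
The integrand is then at most $Cs^{-9/10}$. This proves (S.8).

*Step 3: the energy identity.* Let $h(u,t)=E\,F(u+t^{1/2}B^{\mathrm T}z)$ and $\mathcal L=\operatorname{tr}(Q\nabla^2)$, where $\nabla$ acts on $u$. Then $\partial_th=\mathcal Lh/2$ is bounded. Treating $s$ as a free variable, define
$$U(u,s)=E_s\{h(u,t)\},\qquad\Psi(u,s)=\gamma(s)E_s\{t\,h(u,t)\}=\int_s^\infty\gamma(y)U(u,y)\,dy .$$
Write $U_s=\partial_sU$. By (A1) and (S.5),
$$|\nabla U|\le C,\qquad|U_s|\le Cv',\qquad|\nabla\Psi|+|\mathcal L\Psi|\le C\bar\gamma .$$
On the paraboloid $s=s_u$, we have $m=U$, $\nabla m=\nabla U+uU_s$ and $g=\nabla\Psi/\bar\gamma$. By (S.8), $\Gamma$ is therefore bounded on $\{q\ge q_0\}$. Moreover, (S.2) gives the absolutely convergent integral
$$\langle B,S\rangle=\int\nabla\Psi^{\mathrm T}Q(\nabla U+uU_s)\big|_{s=s_u}\,du .$$

Consider the vector field $(U_sQ\nabla\Psi,\ -\nabla\Psi^{\mathrm T}Q\nabla U)$ in the variables $(u,s)$. The last integral is its outward flux from $\{s>s_u\}$. Since $\partial_s\Psi=-\gamma U$, its divergence is $\gamma|B\nabla U|^2+U_s\mathcal L\Psi$.

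Apply the divergence theorem to the part of this region with $\epsilon<s<M$. The flux through either flat face is at most
$$Cs^{d/2}\bar\gamma(s)=CE\{T(s/T)^{d/2}e^{-s/T}\},$$
which vanishes as $s\to0$ or $s\to\infty$. By (S.7), we may pass to the limit:
$$\langle B,S\rangle=\int\!\!\int_{s_u}^\infty\gamma|B\nabla U|^2\,ds\,du+\int\!\!\int_{s_u}^\infty U_s\,\mathcal L\Psi\,ds\,du.\tag{S.9}$$

*Step 4: the second term is nonnegative.* Fix $u\ne0$ and suppress it from the notation. Since
$$\frac{t\,\mu_s(t)}{1+\omega t}=\int_s^\infty e^{-\omega(y-s)}\mu_y(t)\,dy,$$
we have $\gamma\operatorname{cov}_s\{h,t/(1+\omega t)\}=e^{\omega s}\zeta_\omega(s)$, where
$$\zeta_\omega(s)=\int_s^\infty e^{-\omega y}\gamma(y)\{U(y)-U(s)\}\,dy .$$
By (S.5), $|\zeta_\omega(s)|\le C\int t^2\mu_s\,dt$, which tends to zero as $s\to\infty$. Taking $\varphi=h$ in (S.4) gives
$$\tfrac12U_s\mathcal L\Psi=(s+b_0)\gamma U_s^2+\int U_s\,e^{\omega s}\zeta_\omega\,\nu(d\omega).$$
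By (S.6) and (S.7), the last integrand is absolutely integrable in $(s,\omega)$ over $s>s_u$. Put
$$w_\omega(s)=e^{\omega s}\Big/\int_s^\infty e^{-\omega y}\gamma(y)\,dy,$$
which is positive and increasing. Differentiating $\zeta_\omega$ gives $U_se^{\omega s}=-w_\omega\zeta_\omega'$. Hence, by Fubini's theorem, for $\nu$-almost every $\omega$,
$$\int_{s_u}^\infty U_se^{\omega s}\zeta_\omega\,ds=-\frac12\int_{s_u}^\infty w_\omega(\zeta_\omega^2)'\,ds=\frac12w_\omega(s_u)\zeta_\omega(s_u)^2+\frac12\int_{s_u}^\infty w_\omega'\zeta_\omega^2\,ds\ge0 .$$

*Step 5: the first term.* The Cauchy–Schwarz inequality gives
$$\int_{s_u}^\infty\gamma|B\nabla U|^2ds\ \ge\ \frac{|B\nabla\Psi(u,s_u)|^2}{\bar\gamma(s_u)}=\gamma(s_u)\,v(s_u)\,|Bg|^2 .$$
Integrating over $u$ and using (S.9), we obtain $\langle B,S\rangle\ge\operatorname{tr}(QG)$. ∎

### S5. Proofs of Theorems 4 and 5(2)

If $B=0$, take $\kappa=1$. Otherwise, put $N=E(v\,g\,m')$. Theorem 3 and the Cauchy–Schwarz inequality give $0<G\le N\le(G\Gamma)^{1/2}$. Hence $G\le N\le\Gamma$. By (S.2), the recentered step is $\kappa B$, where $\kappa=N/\Gamma\in[G/\Gamma,1]$. By Lemma 1 and the bound on $\Gamma$, $\kappa$ is bounded away from zero on each set $\{q\ge q_0\}$.

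The formula in Theorem 4 now follows from (S.1). For $r(\alpha)<1$, S3 gives
$$r\{\Phi(\alpha)\}\le(1-\kappa)r(\alpha)+\kappa r(\alpha)^2 .$$
For $r_0<1$, the set $\{r\le r_0\}$ is compact, and $\alpha^{\mathrm T}\Sigma\beta>0$ on it. Thus $r(\alpha^{(k)})\to0$ geometrically. A linear link has $\kappa=1$, and leaves $\Phi$ undefined when $\alpha^{\mathrm T}\Sigma\beta=0$. By S3, the iteration for this link fails whenever $r_0\ge1$.

For the recentered iteration, $|B|=\tan\theta$. Concavity of the arctangent gives
$$0\le\theta^+=\theta-\arctan(\kappa\tan\theta)\le(1-\kappa)\theta,$$
which proves Theorem 5(2). ∎

### S6. Proof of Theorem 5(3)

By (S.2), the Cauchy–Schwarz inequality and Theorem 3,
$$|S|^2=E\{v(Bg)^{\mathrm T}S\,\nabla m\}\le\{\operatorname{tr}(QG)\}^{1/2}\|\Gamma\|^{1/2}|S|\le\langle B,S\rangle^{1/2}\|\Gamma\|^{1/2}|S| .$$
Suppose $q=q(\alpha)\ge q_0$. Put $\eta=q_0^2/2$, $\Delta=\tau S$ and $a=\langle B,\Delta\rangle$. Then $|\Delta|^2\le\eta a$, and so $|\Delta|\le\eta|B|$. Since $q^{-2}=\det(I+Q)$,
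$$\eta(1+|B|^2)\le1/2,\qquad-2\log q\le|B|^2 .$$

Let $P=\Delta^{\mathrm T}\Delta/4$. The relations $\tau W\alpha=-\Delta$ and $\tau W\Delta=4\alpha P$ show that the next iterate is $\{\alpha(I-P)+\Delta\}(I+P)^{-1}$. Hence
$$q^+/q=|\det(I+M)|/\det(I+P),\qquad M=(B-\Delta/4)^{\mathrm T}\Delta .$$
Because $|\Delta|^2\le\eta a$, we have $|B-\Delta/4|\le|B|$, and thus $|M|\le|B||\Delta|\le1/2$. The logarithmic series gives $\log\det(I+M)\ge\operatorname{tr}M-|M|^2$. Therefore
$$\log(q^+/q)\ge a-(1/2+|B|^2)|\Delta|^2\ge a/2\ge\tau\lambda_{\min}(G)(-\log q).$$
Induction and Lemma 1 give the stated convergence. Small constant steps are admissible because $\Gamma$ is bounded on $\{q\ge q_0\}$. ∎

### S7. Proof of Proposition 1

*Part 1.* Let $T\in\{t_1,t_2\}$ with $t_1<t_2$. Take $f(y)=\sum_{j=1}^4c_j\cos(jy)$, and put $H(t)=\sum_jc_je^{-j^2t/2}$. A nonzero sum of four real exponentials has at most three zeros, counted with multiplicity. We can therefore choose the $c_j$ so that $H(t_1)<H(t_2)$, $H'(t_1)<0$ and $H'(t_2)<0$.

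Let the current and true directions be unit vectors $a$ and $b$, with $a^{\mathrm T}b=\rho$. Stein's identity gives
$$S(a)=(b-\rho a)\,n(\rho),\qquad n(\rho)=E\{Tf'(b^{\mathrm T}x)m'(u)\}.$$
The function $n$ is continuous, and $n(1)>0$. As $\rho\downarrow0$, we have $E\{f'(b^{\mathrm T}x)\mid u,T\}/\rho\to2uH'(T)$ and $m'\to m_0'$, where $m_0(u)=E\{H(T)\mid u\}$. Both convergences are dominated by $C(1+|u|)$.

Since $\operatorname{pr}(T=t_2\mid u)$ has a positive derivative in $|u|$, we have $um_0'(u)>0$ for $u\ne0$. Thus
$$n(\rho)/\rho\to2E\{TH'(T)\,u\,m_0'(u)\}<0,$$
and $n(\rho^*)=0$ for some $\rho^*\in(0,1)$. Choose $a$ and $b$ with $a^{\mathrm T}b=\rho^*$ and $0<b_1<2\rho^*a_1$. Set $\alpha=a/a_1$ and $\beta=b/b_1$, and rescale the link. Then $S(\alpha)=0$, and $0<r(\alpha)<1$ by (3.2).

*Part 2.* Work in the coordinates of S1. For Student covariates, $v=c_0+c|u|^2$ with $c>0$. Choose a unit vector $a$ with $a^{\mathrm T}Qa>0$, and put
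$$\lambda=\frac{c\,a^{\mathrm T}Qa}{1+c\operatorname{tr}Q}\in(0,1),\qquad A=aa^{\mathrm T}-\lambda I .$$
Then $A$ is invertible and $c\operatorname{tr}(QA)=\lambda$. For $F(y)=y^{\mathrm T}Ay$,
$$m(u)=u^{\mathrm T}Au+v\operatorname{tr}(QA)=(a^{\mathrm T}u)^2+\text{constant}.$$
Hence $\Gamma$ has rank one, and the minimizer of (2.1) is not unique. ∎
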